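\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage{cite}

\def\R{\mathbb{R}}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\En{\mathcal{E}}
\def\Ex{\mathsf{E}}
\def\Prob{\mathsf{P}}

\title{Cycle slipping under weak noise: Viterbi's exponent is extremal for RC loop filters of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a first-order phase-locked loop (PLL) with a sinusoidal detector and no detuning, the mean time to a cycle slip grows like $e^{2\rho}$, where $\rho$ is the loop signal-to-noise ratio. This law of Viterbi is routinely applied to loops of higher order, for which mostly simulations and approximations are available. We consider a delay-free loop under white noise whose filter is any finite RC impedance other than a single capacitor. This class includes the lag, lead-lag and proportional-integral filters. For the sinusoidal detector without detuning we prove that, as the noise vanishes, the mean slip time is $e^{(\kappa+o(1))\rho}$ with $1/2\le\kappa\le2$, whatever the order and the time constants. Moreover, $\kappa=2$ only for a constant filter and for a one-pole lag. For every other filter of the class, Viterbi's law overestimates the slip time by an exponentially large factor. The upper bound extends to all smooth detectors with two simple zeros per period, with detuning allowed, and its constant is then best possible for each filter. For RL filters the inequality is reversed. A short delay in the sinusoidal first-order loop also reverses the corresponding inequality for the least energy that causes a slip.
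\end{abstract}

\section{Introduction}

A phase-locked loop (PLL) makes a local oscillator follow the phase of a received signal. Its standard model is a linear filter in feedback with a periodic nonlinearity, the characteristic of the \emph{phase detector} \cite{Gardner}. The locked loop resembles a particle in one well of a washboard potential. Noise occasionally carries the particle into a neighboring well. This event, a \emph{cycle slip}, destroys the phase reference of the receiver, so the mean time to a slip is a basic measure of the quality of a loop.

For the first-order loop with a sinusoidal detector, Viterbi \cite{Viterbi} computed this time exactly. It equals
\begin{equation}\label{viterbi}
\frac{\pi^2\rho I_0^2(\rho)}{2B_L}\sim\frac{\pi}{4B_L}\,e^{2\rho}\qquad(\rho\to\infty).
\end{equation}
Here $I_0$ is the modified Bessel function, $B_L$ is the noise bandwidth, and the loop signal-to-noise ratio (SNR) $\rho$ is the reciprocal of the phase variance in the \emph{linearized} loop. Practical loops have higher order, but they too are specified by $B_L$ and $\rho$. It is therefore important to know what these linear quantities say about slips once a filter is present.

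Approximate formulas for higher-order loops were derived in \cite{Tausworthe,Schuchman,Ryter}. Simulations and experiments indicate that the usual second-order loops slip more often than \eqref{viterbi} predicts \cite{Sanneman,Ascheid}. Singular perturbations and large deviations reduce the exponent to a Hamilton--Jacobi equation or an optimal control problem \cite{Bobrovsky,Dupuis,FW}; see \cite{Dykman} for systems with memory and \cite{Baker} for computable noise margins. In general this problem has to be solved numerically for each loop. Energy estimates like those of \cite{ReyBellet} give an explicit lower bound for the exponent, but it vanishes if the filter contains an integrator. We know of no proof that the exponent in \eqref{viterbi} is an upper bound, even for the proportional-integral filter with arbitrary damping. Nor do we know of a lower bound in terms of the SNR that is uniform in the filter.

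The deterministic theory, on the other hand, handles filters of any order. Ershova and Leonov \cite{Ershova} estimated the number of slipped cycles by frequency-domain inequalities. Smirnova, Proskurnikov and Utina \cite{SPU}, whose paper is our starting point, treat Volterra equations by combining Popov's integral estimates with bounds on the slope of the detector. They set this theory beside the stochastic one, but their loops are free of noise and their conditions are only sufficient.

In this paper we show that the same two tools answer the stochastic question for delay-free loops with finite RC filters. Among all such loops with a given detector and noise bandwidth, the first-order loop has the largest weak-noise exponent, and we find all cases of equality. For the sinusoidal detector without detuning, no such filter reduces the exponent by more than a factor of four. We also show that the comparison fails for RL filters and, in terms of energy, for a short delay.

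\section{Problem setup}

We consider a loop which is in lock at $t=0$ and is driven by a disturbance $n(t)$ at the output of the detector:
\begin{equation}\label{loop}
\dot\sigma(t)=K(\infty)\xi(t)+\int_0^t\gamma(t-s)\xi(s)\,ds,\qquad \xi=n-\vp(\sigma),\qquad\sigma(0)=0.
\end{equation}
Here $\sigma$ is the phase error and $K(p)=K(\infty)+\int_0^\infty\gamma(t)e^{-pt}dt$ is the transfer function of the filter.

The function $\vp$ is $C^1$-smooth and $\Delta$-periodic. It has exactly two zeros $0$ and $\sigma_*$ on $[0,\Delta)$, and $\vp'(0)>0>\vp'(\sigma_*)$. A detuning is included in $\vp$. Changing the sign of $\sigma$ if necessary, we assume that $\int_0^\Delta\vp\,d\sigma\le0$. Put
$$
U(\sigma):=\int_0^\sigma\vp(s)\,ds,\qquad U_*:=U(\sigma_*),\qquad\alpha:=\max\vp',\qquad\psi(\sigma):=\alpha\sigma-\vp(\sigma).
$$
Then $\psi$ is nondecreasing. Since $U_*\le U(\sigma_*-\Delta)$, the number $U_*$ is the lower of the two barriers around the locked state.

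The filter is described through its inverse
\begin{equation}\label{L}
L(p):=\frac1{K(p)}=a+bp+\sum_{i=1}^N\frac{\nu_ip}{p+\lambda_i},\qquad0<\lambda_1<\dots<\lambda_N,
\end{equation}
where $N\ge0$ and $d:=a+\sum\nu_i>0$. We call $K$ an \emph{RC filter} if $a,b\ge0$ and all $\nu_i>0$. By Foster's expansions \cite{Guillemin}, these are exactly the nonzero RC impedances
$$
K(p)=k_\infty+\sum_j\frac{k_j}{p+p_j}\qquad(k_\infty\ge0,\ k_j>0,\ p_j\ge0)
$$
other than the pure integrator $k/p$, which gives an undamped loop. Examples are the filters $k_\infty+k/p$ with $k_\infty>0$, and $k(1+T_2p)/(1+T_1p)$ and $k(1+T_1p)/(p(1+T_2p))$ with $T_1>T_2\ge0$. We call $K$ an \emph{RL filter} if $b=0$, $N\ge1$ and all $\nu_i<0$.

The loop with the linear detector $\alpha\sigma$ has the transfer function $\chi=1/A$ from $n$ to $\sigma$, where $A(p):=\alpha+pL(p)$. It is stable by Lemma~2 below. Its variance under unit white noise, its noise bandwidth and a related constant are
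\begin{equation}\label{W}
W:=\frac1{2\pi}\int_\R|\chi(i\omega)|^2d\omega,\qquad B_L:=\frac{\alpha^2W}2,\qquad\theta:=\frac1{\alpha W}=\frac{\alpha}{2B_L}.
\end{equation}

Let $n=\sqrt\ve\,\dot B$, where $B$ is a standard Brownian motion, and let
$$
\tau_\ve:=\inf\{t\ge0:|\sigma(t)|=\Delta\}
$$
be the time of the first slip. Our goal is to estimate its expectation $\Ex\tau_\ve$ in terms of $\theta$, as $\ve\to0$ with the loop fixed.

\section{Slip time estimates}

The first step is the standard reduction to a deterministic problem \cite{FW,Zabczyk}. We call $\frac12\int n^2dt$ the \emph{energy} of an input $n\in L^2$. The \emph{slip energy} $\En$ is the infimum of the energies of the inputs for which the solution of \eqref{loop} reaches $|\sigma|=\Delta$ in finite time.

{\bf Lemma 1.} {\it For an RC or RL filter, $\lim_{\ve\to0}\ve\ln\Ex\tau_\ve=\En$.}

Our main result compares $\En$ with the linear characteristic $\theta$.

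{\bf Theorem 1.} {\it For every RC filter and every detector described in Section~II,
\begin{equation}\label{upper}
\En\le\theta U_*=\frac{\alpha U_*}{2B_L}.
\end{equation}
Equality holds if and only if $N=0$, that is, $K(p)=1/(a+bp)$.}

Thus the right-hand side of \eqref{upper} is the slip energy of the first-order loop with the same detector and the same $B_L$. To state an opposite estimate, we introduce the number $\eta:=2a/\theta$ and, for $0\le u\le U_*$, the auxiliary functions
\begin{gather*}
\underline\alpha(u):=\min\{\vp'(\sigma):\ \sigma_*-\Delta\le\sigma\le\sigma_*,\ U(\sigma)\le u\},\\
c(u):=\max\{0,\ \eta+(1-\eta)\underline\alpha(u)/\alpha\}.
\end{gather*}
By Lemma~3 below, $0\le\eta\le1$ for RC filters, and $\eta=1$ if $N=0$. Filters with an integrator have $\eta=0$.

{\bf Theorem 2.} {\it Under the assumptions of Theorem~1,
\begin{equation}\label{lower}
\En\ge\theta\int_0^{U_*}c(u)\,du.
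\end{equation}}

It follows that the constant $\theta$ in \eqref{upper} cannot be reduced for any RC filter. Indeed, take odd detectors with maximal slope $\alpha$ that equal $\alpha\sigma$ for $|\sigma|\le\Delta/2-\delta$. Then $c(u)=1$ for $u\le\alpha(\Delta/2-\delta)^2/2$, while $U_*\le\alpha\Delta^2/8$. Hence $\En/U_*\to\theta$ as $\delta\to0$.

In Viterbi's setting the estimates take the following form.

{\bf Theorem 3.} {\it Let $\vp(\sigma)=\sin\sigma$, let $K$ be an RC filter, and let $\rho=1/(\ve W)$ be the loop SNR. Then the limit $\kappa:=\lim_{\ve\to0}\rho^{-1}\ln\Ex\tau_\ve$ exists and
$$
\tfrac12\le\kappa\le2.
$$
More precisely, $\kappa\ge1/(2-2\eta)$ if $\eta\le1/2$, and $\kappa\ge2\eta$ if $\eta\ge1/2$. The equality $\kappa=2$ holds if and only if $K(p)=1/(a+bp)$.}

Theorem~3 follows at once from the preceding statements. Here $\alpha=1$, $U_*=2$ and $\underline\alpha(u)=1-u$, so that $c(u)=\max\{0,1-(1-\eta)u\}$, and Lemma~1 gives $\kappa=\En/\theta$.

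\section{Proof of the estimates}

The main idea is to replace Popov's integral inequality by an exact identity. Its multiplier is anticausal and is built from the autocorrelation function of the linear loop. The use of noncausal multipliers with monotone nonlinearities is due to O'Shea \cite{OShea} and to Zames and Falb \cite{ZF}. The new point is that this particular multiplier makes the frequency-domain condition an equality, and that the RC structure gives its coefficients the required sign.

Lemmas~2--4 hold for both RC and RL filters. By \eqref{L}, equation \eqref{loop} is the system
\begin{equation}\label{state}
\dot\sigma=v,\qquad\dot y_i=\lambda_i(v-y_i),\qquad\ell:=av+b\dot v+\sum\nu_i(v-y_i)=n-\vp(\sigma)
\end{equation}
with zero initial state. The state is $x=(\sigma,v,y)$ if $b>0$. If $b=0$, it is $x=(\sigma,y)$, and $v$ is found from the last equation. In both cases
\begin{equation}\label{lure}
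\dot x={\bf A}x+{\bf b}\,(\psi(\sigma)+n),
\end{equation}
where ${\bf A}$ is the matrix of the loop with the detector $\alpha\sigma$. The pair $({\bf A},{\bf b})$ is controllable, because the input prescribes $v$ (or $\dot v$) freely and the numbers $0,-\lambda_1,\dots,-\lambda_N$ are distinct. Solutions with $n=0$ are called \emph{free}. The equilibria are the states with $\vp(\sigma)=0$ and all other coordinates zero.

{\bf Lemma 2.} {\it
1) With a linear detector $\alpha_0\sigma$, $\alpha_0>0$, the free system is exponentially stable. In particular, ${\bf A}$ is a Hurwitz matrix.

2) A free solution with bounded $\sigma$ converges to an equilibrium. The origin is asymptotically stable.

3) Two points sufficiently close to an equilibrium can be joined with arbitrarily small energy. The value of $\En$ does not change if $|\sigma|=\Delta$ is replaced by $|\sigma|>\Delta$ in its definition.

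4) From every nonzero equilibrium, the set $|\sigma|>\Delta$ can be reached with arbitrarily small energy.}

{\it Proof.} Let $H=U(\sigma)+\frac12bv^2+\sum|\nu_i|y_i^2/(2\lambda_i)$. Along free solutions,
$$
\dot H=-av^2-\sum\nu_i(v-y_i)^2\quad\text{(RC)},\qquad\dot H=-dv^2-\sum|\nu_i|y_i^2\quad\text{(RL)}.
$$
If $\dot H\equiv0$, then $v$ is constant, so a bounded solution with $\dot H\equiv0$ is an equilibrium. The equilibria are isolated, and LaSalle's principle shows that bounded free solutions converge. For a linear detector $H$ is positive definite, which proves 1). By \eqref{lure}, $x$ is then bounded whenever $\sigma$ is bounded and $n\in L^2$. Since $H$ has a strict local minimum at the origin, 2) follows.

Claim 3) follows from controllability. Indeed, the sum $\psi(\sigma)+n$ in \eqref{lure} can be prescribed arbitrarily, and on a finite interval $n$ depends continuously on this sum and on the initial point.

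For the equilibria with $|\sigma|\ge\Delta$, claim 4) follows from 3). From $\sigma_*$ we move to the state with $\sigma=\sigma_*+\delta$ and all other coordinates zero, where $\delta>0$ is small. There $H<U_*$, so the free solution never returns to $\sigma=\sigma_*$. It either passes $\Delta$ or converges to the equilibrium $\Delta$. The equilibrium $\sigma_*-\Delta$ is treated in the same way, moving to the left. \hfill$\blacksquare$

We now construct the multiplier.

{\bf Lemma 3.} {\it There is a function
$$
\Pi(p)=\theta+\sum_{j=1}^N\frac{r_jp}{p+\mu_j}=\Pi_\infty\prod_{j=1}^N\frac{p+\lambda_j}{p+\mu_j},\qquad\Pi_\infty>0,
$$
with the following properties. The numbers $\mu_j$ are positive, distinct, and different from all $\lambda_i$. All $r_j$ are positive for an RC filter and negative for an RL filter. If $b=0$, then $\Pi_\infty=2d$. For all real $\omega$,
\begin{equation}\label{freq}
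2\,{\rm Re}\Big\{L(i\omega)\Pi(i\omega)+\alpha\sum_j\frac{r_j}{i\omega+\mu_j}\Big\}=|\Pi(i\omega)|^2.
\end{equation}
In particular, taking $\omega=0$,
\begin{equation}\label{R0}
R_0:=\sum_j\frac{r_j}{\mu_j}=\frac{\theta^2(1-\eta)}{2\alpha}.
\end{equation}}

{\it Proof.} Let $g$ be the impulse response of the stable, strictly proper function $\chi$. Put $C(t)=\int_0^\infty g(s)g(s+|t|)\,ds$. Then $C(t)\le C(0)=W$, $C(\infty)=0$, and the two-sided Laplace transform of $C$ is $\chi(p)\chi(-p)$. The Laplace transform of $-\dot C$ on $t>0$ is
$$
q(p)=W-p\int_0^\infty C(t)e^{-pt}dt.
$$
This function is rational and has no poles with ${\rm Re}\,p\ge0$. It satisfies
\begin{equation}\label{q}
q(p)-q(-p)=-p\chi(p)\chi(-p),\qquad q(\lambda)=\lambda\int_0^\infty(W-C(t))e^{-\lambda t}dt>0\quad(\lambda>0).
\end{equation}
Define
$$
S(p):=A(p)q(p)=A(p)q(-p)-p\chi(-p).
$$
The first expression shows that $S$ has no poles with ${\rm Re}\,p\ge0$ and that $S(0)=\alpha W=1/\theta$. The second shows that its poles with ${\rm Re}\,p<0$ are the simple poles $-\lambda_i$, with residues $s_i=\nu_i\lambda_i^2q(\lambda_i)$. Thus $s_i$ has the sign of $\nu_i$.

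To find $S(\infty)$, note that $-\dot C(+0)=g(0)^2/2$. If $b=0$, then $A(p)\sim dp$ and $g(0)=1/d$, so $S(\infty)=1/(2d)$. If $b>0$, then $A(p)\sim bp^2$, $g(0)=0$ and $-\ddot C(+0)=\int\dot g^2dt$, so $S(\infty)=b\int\dot g^2dt$. In both cases
$$
S(p)=S(\infty)+\sum_i\frac{s_i}{p+\lambda_i},\qquad S(\infty)>0.
$$
For $N\ge1$ this function has a zero between any two consecutive poles. It has one more zero, in $(-\infty,-\lambda_N)$ for an RC filter and in $(-\lambda_1,0)$ for an RL filter. These $N$ points $-\mu_j$ are all of its zeros.

Put $\Pi=1/S$. The residue of $\Pi$ at $-\mu_j$ is $-r_j\mu_j=1/S'(-\mu_j)$. On the real axis the sign of $S'$ is opposite to that of the $s_i$, so $r_j$ has the stated sign. Finally, multiplying the first identity in \eqref{q} by $-A(p)A(-p)\Pi(p)\Pi(-p)$ gives
$$
A(p)\Pi(p)-A(-p)\Pi(-p)=p\,\Pi(p)\Pi(-p).
$$
Division by $p$ yields \eqref{freq}. \hfill$\blacksquare$

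We realize $\Pi(-p)$ by the additional variables
\begin{equation}\label{m}
\dot m_j=\mu_j(m_j-v),\qquad z:=\sum_j\frac{r_jm_j}{\mu_j},\qquad w:=\theta v-\dot z=\Pi_\infty v-\sum_jr_jm_j.
\end{equation}

{\bf Lemma 4.} {\it There are $C^1$ functions $G(x,m)$ and $F(x,m)$ such that, along every solution of \eqref{state}, \eqref{m},
\begin{align}
\dot G&=nw-\tfrac12w^2+\psi'(\sigma)vz,\label{G}\\
\dot F&=nw-\tfrac12w^2+\sum_jr_jD_j,\qquad D_j:=m_j\big(\psi(\sigma+m_j/\mu_j)-\psi(\sigma)\big)\ge0.\label{F}
\end{align}
Moreover,
\begin{equation}\label{m0}
F(x,0)=G(x,0)=\theta U(\sigma)+\tfrac12b\Pi_\infty v^2.
\end{equation}
The same holds with $\vp(\sigma)$ replaced by $\vp'(0)\sigma$ and with $\alpha$ unchanged. The function $F$ then becomes a quadratic form $F_2$, and $F=F_2+o(|x|^2+|m|^2)$ near the origin.}

{\it Proof.} Expand the quadratic expression $\ell w+\alpha vz-\frac12w^2$. Its terms containing $\dot v$, $y_im_j$ or $m_im_j$ can be eliminated by means of $(v^2)^{\textstyle\cdot}=2v\dot v$ and
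\begin{align*}
(vm_j)^{\textstyle\cdot}&=\dot vm_j+\mu_jv(m_j-v),\\
(y_im_j)^{\textstyle\cdot}&=(\mu_j-\lambda_i)y_im_j+v(\lambda_im_j-\mu_jy_i),\\
(m_im_j)^{\textstyle\cdot}&=(\mu_i+\mu_j)m_im_j-v(\mu_im_j+\mu_jm_i).
\end{align*}
Here we use $\mu_j\ne\lambda_i$. Terms with $\dot v$ occur only if $b>0$. We obtain
$$
\ell w+\alpha vz-\tfrac12w^2=\dot Q+v\Big(c_0v+\sum c_iy_i+\sum c_j'm_j\Big)
$$
with constants $c_0,c_i,c_j'$ and a quadratic form $Q(x,m)$ that is independent of $\sigma$ and satisfies $Q(x,0)=\frac12b\Pi_\infty v^2$.

Take $v=\cos\omega t$ with $\omega>0$, take the periodic solutions $y_i,m_j$, and average over a period. The transfer functions from $v$ to $\ell$, $w$, $z$ are $L(p)$, $\Pi(-p)$, $\sum r_j/(\mu_j-p)$. So the left-hand side has mean zero by \eqref{freq}, and
$$
c_0+\sum\frac{c_i\lambda_i^2}{\lambda_i^2+\omega^2}+\sum\frac{c_j'\mu_j^2}{\mu_j^2+\omega^2}=0\qquad\forall\,\omega>0.
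$$
The $\lambda_i$ and $\mu_j$ are all distinct, so all the constants vanish. Since $n=\ell+\vp(\sigma)$ and $w=\theta v-\dot z$, identity \eqref{G} holds with
$$
G:=Q+\theta U(\sigma)-\vp(\sigma)z.
$$
Next, the derivative of $\sigma+m_j/\mu_j$ is $m_j$. Therefore
$$
\Gamma_j:=\int_\sigma^{\sigma+m_j/\mu_j}\big(\psi(s)-\psi(\sigma)\big)\,ds\quad\text{satisfies}\quad\dot\Gamma_j=D_j-\psi'(\sigma)vm_j/\mu_j,
$$
and \eqref{F} holds with $F:=G+\sum r_j\Gamma_j$. The remaining claims follow from these formulas, in which the periodicity of $\vp$ was not used. \hfill$\blacksquare$

{\it Proof of Theorem 1.} We have to exhibit a cheap input that causes a slip. For $N=0$ the classical choice makes the loop retrace its relaxation backwards in time \cite{FW}; this is the feedback $n=2av$. In general we close \eqref{state}, \eqref{m} by the feedback
$$
n=w.
$$
If $b=0$, this determines $v=(\vp(\sigma)-\sum\nu_iy_i+\sum r_jm_j)/d$, because $\Pi_\infty=2d$. In both cases we get an autonomous system for $X=(x,m)$ with a $C^1$, globally Lipschitz right-hand side. Let $\Phi_t$ be its flow. By \eqref{F},
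\begin{equation}\label{mono}
\dot F=\tfrac12w^2+\sum r_jD_j\ge\tfrac12w^2.
\end{equation}
Let $P$ be the projection that deletes the coordinates $y$. Thus $PX=(\sigma,m)$ if $b=0$ and $PX=(\sigma,v,m)$ if $b>0$. Denote the dimension of its range by $k$, so that $X\in\R^{N+k}$. By \eqref{m0},
\begin{equation}\label{axis}
PX=(\sigma,0)\quad\Longrightarrow\quad F(X)=\theta U(\sigma).
\end{equation}

\emph{Step 1: the origin is hyperbolic, and $P$ maps its unstable subspace isomorphically onto $\R^k$.} Consider a solution of the linearized system with $w\equiv0$. Its part $x$ is free, so $x$ and $v$ decay by Lemma~2. Applying $\prod(\frac{d}{dt}-\mu_j)$ to $w=0$ gives $\prod(\frac d{dt}-\lambda_j)v=0$. Hence $v\equiv0$ and $\sigma\equiv0$. Now $y_i$ and $m_j$ are multiples of $e^{-\lambda_it}$ and $e^{\mu_jt}$, and $\sum\nu_iy_i=\sum r_jm_j=0$. So $X\equiv0$.

On a nonzero solution of the linearized system, $w$ is therefore analytic and not identically zero, and $F_2$ increases strictly. This excludes eigenvalues on the imaginary axis. It also shows that $F_2$ is positive definite on the unstable subspace $E^u$ and negative definite on the stable subspace $E^s$.

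By \eqref{m0}, $F_2\ge0$ on the subspace $m=0$, which has codimension $N$. Hence $\dim E^s\le N$ and $\dim E^u\ge k$. Also $F_2=0$ on $\ker P$, so $P$ is injective on $E^u$. This proves the claim.

\emph{Step 2: on some solution issuing from the origin, $F$ never exceeds $\theta U_*$.} Let $\mathcal D$ be a small closed $k$-dimensional disc around the origin in the local unstable manifold. It is tangent to $E^u$. By Step~1 we may assume that $F>0$ on $\mathcal D\setminus\{0\}$ and that the Brouwer degree $\deg(P,\mathcal D,0)$ is $\pm1$.

Suppose that $F$ eventually exceeds $\theta U_*$ on every solution starting on $\partial\mathcal D$. By compactness and \eqref{mono}, there is $T$ such that $F>\theta U_*$ on $\Phi_T(\partial\mathcal D)$. For $0\le t\le T$ we have $F>0$ on $\Phi_t(\partial\mathcal D)$, so $P\Phi_t$ has no zeros on $\partial\mathcal D$ by \eqref{axis}. Hence $\deg(P\Phi_T,\mathcal D,0)=\pm1$.

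Since $U\le U_*$ on $[0,\Delta]$, the segment $\{(\sigma,0):0\le\sigma\le\Delta\}$ does not meet $P\Phi_T(\partial\mathcal D)$, again by \eqref{axis}. The degree is constant along this segment. So $P\Phi_T(X)=(\Delta,0)$ for some $X\in\mathcal D$, and clearly $X\ne0$. This gives the contradiction
$$
0<F(X)\le F(\Phi_T(X))=\theta U(\Delta)\le0.
$$
Consequently there is a solution $X(t)$, $t\in\R$, with $X(-\infty)=0$, $F(X(0))>0$ and
\begin{equation}\label{budget}
\frac12\int_\R w^2dt+\sum_jr_j\int_\R D_j\,dt\le\theta U_*.
\end{equation}

\emph{Step 3: this solution produces a slip.} Its part $x(t)$ solves \eqref{state} with the input $w\in L^2$. We claim that either $|\sigma|$ reaches $\Delta$, or $x(t)$ has a nonzero equilibrium as a limit point for $t\to+\infty$.

Let $|\sigma|<\Delta$ for all $t$. Then $x$ is bounded. The $L^2$ norm of $w$ on $[t,\infty)$ tends to zero, so the $\omega$-limit set of $x$ is invariant under the free flow. By Lemma~2 it contains an equilibrium. It remains to show that it does not contain the origin.

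Suppose that $x(t_l)\to0$ with $t_l\to+\infty$. Then $w$ and $v$ tend to zero in $L^2(t_l,t_l+1)$. By \eqref{m}, the functions $s\mapsto\sum_jr_jm_j(t_l)e^{\mu_js}$ tend to zero in $L^2(0,1)$. The exponentials are linearly independent, so $m(t_l)\to0$. Thus $F(X(t_l))\to0$, which contradicts $F(X(t_l))\ge F(X(0))>0$. The claim is proved.

By parts 3) and 4) of Lemma~2, we can join the origin to this trajectory, and complete the slip if necessary, with arbitrarily small additional energy. Hence $\En\le\frac12\int_\R w^2dt$, and \eqref{budget} gives \eqref{upper}.

\emph{Step 4: the case of equality.} Let $N\ge1$. By Step~3, $\sigma(t)$ approaches or passes one of the points $\sigma_*$, $\sigma_*-\Delta$. So there is an open time interval on which $\vp'(\sigma(t))<0$ and $\sigma$ is not constant. If $D_1$ vanished on this interval, then so would $m_1$, since $\psi'(\sigma(t))>0$. By \eqref{m}, $v$ would vanish there as well, which is impossible. Hence $\int D_1dt>0$, and \eqref{budget} gives $\En<\theta U_*$. If $N=0$, then $\eta=1$ by \eqref{R0}, and equality follows from Theorem~2, proved next. \hfill$\blacksquare$

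{\it Proof of Theorem 2.} Let $n$ cause a slip. The phase passes $\sigma_*$ or $\sigma_*-\Delta$, so for each $u\in[0,U_*]$ there is a first time $t_u\ge0$ at which $U(\sigma)=u$. Put $T=t_{U_*}$. Extend $n$ and $x$ by zero to $t<0$, and set $n=0$ for $t>T$. Norms and scalar products are taken in $L^2(\R)$.

Let $v_u=v\,{\bf1}_{t<t_u}$. Let $w_u,z_u$ be defined by \eqref{m} with $v_u$ in place of $v$ and with
\begin{equation}\label{anti}
m_j(t)=\mu_j\int_t^\infty e^{-\mu_j(s-t)}v_u(s)\,ds.
\end{equation}
These functions vanish for $t>t_u$ and decay exponentially as $t\to-\infty$. The map $v_u\mapsto w_u$ is the Fourier multiplier $\Pi(-i\omega)$, and
$$
z_u(t)=\int_t^\infty R(s-t)v_u(s)\,ds,\qquad R(t):=\sum r_je^{-\mu_jt}\ge0,\qquad\int_0^\infty R\,dt=R_0.
$$
Integrating \eqref{G} over $(-\infty,t_u]$ and using \eqref{m0}, we obtain
\begin{equation}\label{level}
\langle n,w_u\rangle-\tfrac12\|w_u\|^2\ge\theta u-\langle\psi'(\sigma)v,z_u\rangle.
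\end{equation}

We average this inequality over the level $u$. The function $c$ is continuous and nonincreasing, with values in $[0,1]$. Let $\zeta\in[0,U_*]$ be a random variable with $\Prob(\zeta>u)=c(u)$ for $0\le u<U_*$. Then $\Ex\zeta=\int_0^{U_*}c(u)\,du$. For $0\le t<T$ put
$$
M(t):=\max_{0\le s\le t}U(\sigma(s)),\qquad c_t:=\Prob(t<t_\zeta)=c(M(t)).
$$
Let $\bar w=\Ex w_\zeta$. Since $|\Pi(i\omega)|\ge{\rm Re}\,\Pi(i\omega)\ge\theta$, Parseval's identity gives
$$
\Ex\|w_\zeta\|^2-\|\bar w\|^2=\Ex\|w_\zeta-\bar w\|^2\ge\theta^2\,\Ex\|v_\zeta-\Ex v_\zeta\|^2=\theta^2I,\qquad I:=\int_0^Tc_t(1-c_t)v^2dt.
$$
Together with \eqref{level}, this yields
\begin{equation}\label{avg}
\tfrac12\|n\|^2\ge\langle n,\bar w\rangle-\tfrac12\|\bar w\|^2\ge\theta\,\Ex\zeta+\tfrac12\theta^2I-J,
\end{equation}
where
$$
J:=\iint_{0<t<s<T}R(s-t)\,\psi'(\sigma(t))\,c_s\,v(t)v(s)\,dt\,ds.
$$

It remains to show that $J\le\frac12\theta^2I$. For $N=0$ we have $J=0$. Let $N\ge1$, so that $R_0>0$. If $t<s$ and $c_s>0$, then $c_t\ge c_s>0$. By \eqref{R0} and the definition of $c$,
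$$
R_0\psi'(\sigma(t))\le\tfrac12\theta^2(1-\eta)\big(1-\underline\alpha(M(t))/\alpha\big)=\tfrac12\theta^2(1-c_t).
$$
The product $(1-c_t)c_s$ exceeds neither $c_t(1-c_t)$ nor $c_s(1-c_s)$, so it is at most their geometric mean. With $f(t)=\sqrt{c_t(1-c_t)}\,|v(t)|$, Young's convolution inequality gives
$$
J\le\frac{\theta^2}{2R_0}\iint_{0<t<s<T}R(s-t)f(t)f(s)\,dt\,ds\le\tfrac12\theta^2I.
$$
Now \eqref{lower} follows from \eqref{avg}. \hfill$\blacksquare$

Lemma~1 was not used above. Its proof follows the scheme of \cite{FW}. We include it because the noise is degenerate and the strip $|\sigma|\le\Delta$ is in general unbounded and contains several equilibria.

{\it Proof of Lemma 1.} On a fixed time interval, the solution of \eqref{lure} is a Lipschitz function, in the uniform norm, of the initial point and of the driving path $\int_0^tn\,ds$ or $\sqrt\ve B(t)$. We use Schilder's theorem \cite{FW} in the following form. The driving paths of energy at most $e$ form a compact set. For any $\delta,\delta'>0$ and small $\ve$, the path $\sqrt\ve B$ is farther than $\delta'$ from this set with probability at most $\exp(-(e-\delta)/\ve)$. It is within $\delta'$ of a given path of this set with probability at least $\exp(-(e+\delta)/\ve)$.

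\emph{Upper bound.} Let $V$ be a quadratic Lyapunov function for ${\bf A}$. In the strip $\psi$ is bounded. So for $\ve\le1$ the generator of the diffusion applied to $V$ is bounded above in the strip, and is at most $-1$ outside a compact part $\mathcal K$ of it. We take $0\in\mathcal K$.

By Lemma~2, a free solution either leaves the strip or converges to an equilibrium. Hence from every point of $\mathcal K$ the set $|\sigma|>\Delta$ can be reached with energy less than $\En+\delta$. The same input works for nearby points. A finite covering of $\mathcal K$ gives $T$ such that, for small $\ve$, the probability of a slip within time $T$ is at least $\exp(-(\En+2\delta)/\ve)$ from every point of $\mathcal K$.

Consider successive attempts, each consisting of a run of length $T$ followed by a wait for the return to $\mathcal K$, and stopped if a slip occurs. Dynkin's formula for $V$ bounds the mean duration of an attempt uniformly in $\ve\le1$ and in the starting point. By the strong Markov property, $\Ex\tau_\ve\le{\rm const}\cdot\exp((\En+2\delta)/\ve)$.

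\emph{Lower bound.} We have $\En>0$ by Theorem~2 or by Theorem~4 below, whose proof does not use Lemma~1. Fix $0<\delta<\En/3$. Let $\mathcal R$ be the closure of the set of states reachable from the origin with energy at most $\En-\delta$. It lies in the strip, is compact by \eqref{lure}, and is forward invariant under the free flow. By Lemma~2 it contains no nonzero equilibrium, so the free solutions starting in $\mathcal R$ converge to the origin uniformly.

Choose $r>0$ such that all points of the ball $\mathcal O=\{|x|\le r\}$ are reachable from the origin with energy at most $\delta$. There are $T_0,\delta_0>0$ such that every input of energy at most $\delta_0$ takes $\mathcal R$ into $\{|x|\le r/2\}$ at time $T_0$. Fix an integer $l>\En/\delta_0$.

Consider the trajectories on $[0,lT_0]$ which start in $\mathcal O$ and use energy at most $\En-2\delta$. They stay in $\mathcal R$ and do not reach $|\sigma|=\Delta$. They form a compact set, so $\Delta-|\sigma|$ is bounded away from zero on them. Each spends less than $\delta_0$ on one of the $l$ subintervals of length $T_0$, and so satisfies $|x(jT_0)|\le r/2$ for some $j\in\{1,\dots,l\}$.

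Put $p_\ve=\exp(-(\En-3\delta)/\ve)$. For small $\ve$, with probability at least $1-p_\ve$, the diffusion started in $\mathcal O$ is therefore back in $\mathcal O$ at one of the times $T_0,\dots,lT_0$ without a slip. The strong Markov property gives $\Ex\tau_\ve\ge T_0(1-p_\ve)/p_\ve$. Since $\delta$ is arbitrary, the lemma follows. \hfill$\blacksquare$

\section{Example}

Let us take the loop studied in \cite{SPU}, with the delay set to zero:
$$
K(p)=T\,\frac{1+sTp}{1+Tp},\qquad\vp(\sigma)=\sin(\sigma+\sigma_0)-\beta,\qquad\sigma_0=\arcsin\beta,
$$
where $T>0$, $0<s<1$ and $0\le\beta<1$. This is an RC filter with $a=1/T$ and $N=1$. We have $\alpha=1$ and
$$
W=\frac{T(1+s^2T^2)}{2(1+sT^2)},\qquad\eta=\frac{1+s^2T^2}{1+sT^2},\qquad U_*=2\big(\sqrt{1-\beta^2}-\beta\arccos\beta\big).
$$

In the variable $\phi=\sigma+\sigma_0$, the potential is $-\cos\phi-\beta\phi$ up to a constant. For $\phi\ge0$ its value at $-\phi$ is at least its value at $\phi$. So the interval $[\phi_-,\phi_+]$ in the definition of $\underline\alpha(u)$ has $\phi_-\ge-\phi_+$, and the minimum of $\cos\phi$ is attained at its right end. Hence $\int_0^{U_*}\underline\alpha\,du=\int_0^{\sigma_*}\vp'\vp\,d\sigma=0$ and $\int_0^{U_*}c\,du\ge\eta U_*$. Lemma~1 and Theorems~1 and~2 give
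$$
\frac{2U_*}T\le\lim_{\ve\to0}\ve\ln\Ex\tau_\ve<\frac{2U_*}T\cdot\frac{1+sT^2}{1+s^2T^2}.
$$
For the values $s=0.4$, $T=0.1$ used in \cite{SPU}, the two bounds differ by less than $0.24\%$ for every $\beta\in[0,1)$.

For the proportional-integral filter $K(p)=1+k/p$, $k>0$, and $\vp(\sigma)=\sin\sigma$, we have $N=1$, $\eta=0$ and $W=(1+k)/2$. Thus $1/(1+k)\le\En<4/(1+k)$. The exponent is strictly smaller than Viterbi's for every value of the damping.

\section{Extension: RL filters and time delay}

The direction of \eqref{upper} is decided by the signs of the $r_j$. For RL filters these signs are opposite, and so is the conclusion.

{\bf Theorem 4.} {\it For every RL filter and every detector described in Section~II, $\En>\theta U_*$. In particular, $\lim_{\ve\to0}\rho^{-1}\ln\Ex\tau_\ve>2$ if $\vp(\sigma)=\sin\sigma$.}

{\it Proof.} Let $n$ cause a slip, and let $T$ be the first time at which $\sigma$ equals $\sigma_*$ or $\sigma_*-\Delta$. Extend $n$ and $x$ by zero to $t<0$, and define $m$ by \eqref{anti} with $v\,{\bf1}_{t<T}$ in place of $v_u$. Integration of \eqref{F} gives
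\begin{equation}\label{RL}
\frac12\int_0^Tn^2dt=\theta U(\sigma(T))+\frac12\int_{-\infty}^T(n-w)^2dt+\sum_j|r_j|\int_{-\infty}^TD_j\,dt.
\end{equation}
Hence $\En\ge\theta U_*$.

Suppose that equality holds, and take a minimizing sequence of inputs. By \eqref{RL}, $\int D_1dt\to0$ and $w$ is bounded in $L^2$. Since $\inf|\Pi(i\omega)|>0$, the function $v$ is bounded in $L^2(0,T)$. Therefore $m_1$ is bounded in $H^1(\R)$, and $\vp(\sigma)=n-\ell$ is bounded in $L^2(0,T)$.

Fix two closed intervals of positive length on which $\vp'<0$, one in $(0,\sigma_*)$ and one in $(\sigma_*-\Delta,0)$. Each trajectory crosses one of them, without leaving it, during some time interval $[t_1,t_2]$. The bounds on $v$ and $\vp(\sigma)$ keep $t_2-t_1$ away from zero and infinity. On $[t_1,t_2]$ we have $D_1\ge{\rm const}\cdot m_1^2$ with a positive constant, as $m_1$ is uniformly bounded. So $m_1\to0$ there in $L^2$ and, by the $H^1$ bound, uniformly. But $\sigma+m_1/\mu_1$ has the derivative $m_1$, whence $\sigma(t_2)-\sigma(t_1)\to0$. This is a contradiction. The last claim of the theorem follows from Lemma~1. \hfill$\blacksquare$

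A delay can have the same effect. Lemma~1 does not cover delayed loops, so the next statement concerns the slip energy only.

{\bf Theorem 5.} {\it Consider the loop $\dot\sigma(t)=n(t-h)-\sin\sigma(t-h)$ with zero prehistory, and define $\theta$ by \eqref{W} with $K(p)=e^{-hp}$. If $0<h\le1/3$, then $\En>\theta U_*$.}

{\it Proof.} We use the slope constraint as in \cite{SPU}. Let $T$ be the first time at which $|\sigma|=\pi$. Let $n_T$ and $f$ equal $n$ and $\sin\sigma$ on $[0,T]$ and vanish elsewhere. Put $v(t)=n_T(t-h)-f(t-h)$. Then $f\in H^1(\R)$ and $v=\dot\sigma$ on $[0,T]$, so $\langle f,v\rangle=2$ and $\|\dot f\|\le\|v\|$.

Take $\vartheta=2-3h^2$ and $\delta=\vartheta(2-\vartheta)>0$, so that $1-\delta=(\vartheta-1)^2$. By Parseval's identity, the form
$$
\|n_T\|^2-2\vartheta\langle f,v\rangle-\delta\big(\|v\|^2-\|\dot f\|^2\big)
$$
is nonnegative provided that $(1-\delta)(1+\delta\omega^2)\ge|e^{i\omega h}-\vartheta|^2$ for all $\omega$. The right-hand side is at most $(\vartheta-1)^2+\vartheta h^2\omega^2$. So it suffices that $(\vartheta-1)^2(2-\vartheta)\ge h^2$, that is, $3(1-3h^2)^2\ge1$. This holds for $h\le1/3$, and hence $\En\ge2\vartheta$.

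The variance of the linear delayed loop is $W=(1+\sin h)/(2\cos h)$ for $h<\pi/2$ \cite{Kuchler}. Thus $W\ge(1+h)/2$, and
$$
\En/\theta=\En W\ge(2-3h^2)(1+h)>2=U_*.\qquad\blacksquare
$$

\section{Conclusion}

For delay-free loops with finite RC filters, we have bounded the weak-noise exponent of the mean slip time from both sides in terms of the noise bandwidth. At a given bandwidth the first-order loop is the best of these loops, and only the one-pole lag matches it. For the sinusoidal detector without detuning, the logarithm of the mean slip time is asymptotically within a factor of two of the loop SNR. The comparison is reversed for RL filters, so passivity of the filter alone does not imply it. We do not claim that the constant $1/2$ in Theorem~3 is optimal, and we have not estimated the factor in front of the exponential.

\end{document}
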